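\documentclass[10pt]{article}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}

\title{Asynchronous multiplicative coarse-space correction:\\ exact convergence conditions and scaling for the Poisson problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Gbikpi-Benissan and Magoul\`es gave a sufficient condition for the convergence of asynchronous Schwarz-type iterations with multiplicative coarse-space correction. For Boolean weights, this paper replaces it by a necessary and sufficient one, which also yields the worst-case convergence factor. The factor of the shared/replicated scheme is then estimated for the finite-difference Poisson problem on a $d$-dimensional cube, with $p$ box subdomains and exact local solvers. With Galerkin spline coarse spaces of degree at least two, whose mesh step is a small enough fraction of the overlap, the undamped method converges under arbitrary delays, with a factor bounded below one independently of $p$ and of the fine mesh. Degree two cannot be lowered when $d\ge2$. For cubic subdomains of fixed size, the factor is of exact order $\log p$ with multilinear functions and $p^{1/d}$ with one constant per subdomain, and for large $p$ even constant delays can prevent convergence. The centralized scheme is never faster than the one-level method in the worst case, but correcting the stored snapshot instead of the current iterate gives it the upper bounds of the replicated scheme.
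\end{abstract}

\section{Introduction}

Our subject is the parallel solution of a sparse nonsingular linear system
\[
Ax=b,\qquad A\in\R^{n\times n},
\]
by two-level iterations of the form
\begin{equation}\label{eq:sync}
\chi^k=x^k+\theta\widetilde P\widetilde A^{-1}\widetilde R\,(b-Ax^k),\qquad x^{k+1}=\chi^k+M(b-A\chi^k).
\end{equation}
Here $M$ is a Schwarz-type preconditioner on $p$ subdomains, $\widetilde A$ is a coarse matrix, $\widetilde P$ and $\widetilde R$ are transfer operators, and $\theta$ is a damping factor. The purpose of the coarse level is to keep the convergence rate from deteriorating as $p$ grows \cite{TW}.

We ask whether it still serves this purpose when processes do not wait for each other. The theory of asynchronous iterations goes back to \cite{CM,Baudet,Bert}, and was applied to one-level Schwarz methods in \cite{FSS}. Asynchronous additive coarse corrections were developed in \cite{WC,Glusa}, and local convergence results for nonlinear problems appear in \cite{CCS}. Recent rate estimates \cite{CarsonMa} concern one-level relaxation with random updates and bounded delays. The closest work is that of Gbikpi-Benissan and Magoul\`es \cite{GM}, who introduced the asynchronous versions of \eqref{eq:sync}. They obtained a sufficient convergence condition for a shared or replicated coarse problem. They verified it for $\mathsf M$-matrices through a nonnegativity property of coarse spaces made of selected unknowns \cite{FS}. Other coarse spaces, and the centralized scheme, were treated for sufficiently small $\theta$. Good scaling is observed in \cite{Glusa,GM}, but we know of no published proof of it under arbitrary delays.

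For Boolean weights, we show that the condition of \cite[Theorem 1]{GM} is the first of a sequence of sufficient conditions, one of which must hold whenever the method converges (Theorem \ref{th:exact}). We then consider the finite-difference Poisson problem on a cube, with box subdomains, exact local solvers and Galerkin coarse matrices. Splines of degree two or more give undamped convergence, uniformly in $p$ and in the fine mesh, once the coarse mesh step is a small enough fraction of the overlap (Theorem \ref{th:scal}). In dimension $d\ge2$, with all local sizes and $\theta>0$ fixed, multilinear functions and subdomain-wise constants both fail for large $p$, and we find the order of growth of their worst-case factors (Theorem \ref{th:low}). This threshold has a classical counterpart. The maximum-norm bound of the Ritz projection carries a logarithm for linear elements and none for higher degrees \cite{SW,Hav,LL}.

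Section \ref{sec:bg} describes the iterative models and the model problem. Section \ref{sec:theo} contains the results and their proofs, ending with the centralized scheme. Section \ref{sec:impl} draws a consequence for implementation, and Section \ref{sec:concl} concludes.

\section{Computational background}\label{sec:bg}

\subsection{Asynchronous iterative methods}

Partition the set $\Omega$ of unknowns into $\omega^{(1)},\dots,\omega^{(p)}$, and let $R^{(s)}$ be the restriction to a subdomain $\Omega^{(s)}\supseteq\omega^{(s)}$. We use Boolean weights, which means that the diagonal matrix $W^{(s)}$ equals $1$ on $\omega^{(s)}$ and $0$ on the rest of $\Omega^{(s)}$. Given local solvers $M^{(s)}$, put
\[
D_s:={R^{(s)}}^{\mathsf T}W^{(s)}R^{(s)},\qquad M:=\sum_{s=1}^p{R^{(s)}}^{\mathsf T}W^{(s)}M^{(s)}R^{(s)},\qquad T:=I-MA .
\]
This covers the block-Jacobi and restricted additive Schwarz \cite{CS} methods. Entries of zero weight never influence the assembled iterate $x^k$, so we only follow its error $e^k:=x^k-A^{-1}b$.

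A \emph{schedule} consists of possibly empty sets $S_k\subseteq\{1,\dots,p\}$ of updating processes and of indices $0\le\delta_{s,r}(k)\le k$, which tell which version of the data of process $r$ is read by process $s$. Every $s$ belongs to infinitely many $S_k$, and $\delta_{s,r}(k)\to\infty$. A method is \emph{convergent} if $e^k\to0$ for every initial guess and every schedule.

\subsection{Coarse-space correction}

Let $\Pi:=\widetilde P\widetilde A^{-1}\widetilde RA$ and $C:=I-\theta\Pi$, with $\theta\ge0$, and let $z^k$ be the error of $\chi^k$. The shared/replicated model of \cite{GM} reads
\begin{align}
D_sz^k&=D_sC\sum_rD_re^{\delta_{s,r}(k)},\label{eq:rep}\\
D_se^{k+1}&=\begin{cases}D_sT\sum_qD_qz^{\delta_{s,q}(k)},&s\in S_k,\\ D_se^k,&s\notin S_k.\end{cases}\label{eq:loc}
\end{align}
In the centralized/distributed model, a process $0$ solves the coarse problem, and \eqref{eq:rep} is replaced by
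\begin{equation}\label{eq:cen}
y^k=\Pi\sum_rD_re^{\delta_{0,r}(k)},\qquad D_sz^k=D_s\bigl(e^{\delta_{s,s}(k)}-\theta y^{\delta_{s,0}(k)}\bigr).
\end{equation}
Taking $\theta=0$ gives the one-level method.

Progress is counted in the usual macro-iterations. Put $k_0=0$. Let $k_{j+1}$ be the least index such that, for all $k\ge k_{j+1}$, each block $D_se^k$ comes from an update whose corrected inputs involve only iterates of index at least $k_j$. All $k_j$ are finite. If delays are at most $\tau$ and every process updates in any $\tau$ consecutive steps, then $k_j\le3\tau j$.

\subsection{Model problem}\label{sec:model}

Let $\Omega=\{1,\dots,L-1\}^d$ and let $A$ be the standard $(2d+1)$-point matrix of $-\Delta$, with unit mesh step and zero boundary values. Lattice distances $|\alpha-\beta|$ are taken in the maximum norm. Fix an integer overlap $w\ge2$. In each direction, split $\{1,\dots,L-1\}$ into intervals of at least $2w$ points. The $\omega^{(s)}$ are the products of these intervals, $\Omega^{(s)}$ is the set of points of $\Omega$ within distance $w$ of $\omega^{(s)}$, and $M^{(s)}=(R^{(s)}A{R^{(s)}}^{\mathsf T})^{-1}$.

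Vectors on $\Omega$ are extended to $\Z^d$ as functions which are odd and $2L$-periodic in each coordinate. A \emph{cut} is a hyperplane lying midway between two consecutive intervals, or a reflected or periodic copy of one. The cuts divide $\Z^d$ into \emph{boxes}, and $t(\alpha)$ denotes the distance from $\alpha$ to the nearest cut.

The coarse space has a mesh step $m$, with $L=m\ell$, and an order $\nu\ge2$, with $\nu(m-1)$ even. Whenever $l(m-1)$ is even, let $B_l$ be the centered $l$-fold convolution of the uniform probability on $\{0,\dots,m-1\}$. This discrete B-spline has the Fourier transform
\begin{equation}\label{eq:B}
\widehat B_l(\xi)=\left(\frac{\sin(m\xi/2)}{m\sin(\xi/2)}\right)^{l}.
\end{equation}
For $l\ge1$ we have $0\le B_l\le1/m$ and $\sum_\gamma B_l(\alpha-m\gamma)=1/m$. Coarse vectors live on $\{1,\dots,\ell-1\}^d$ and are extended oddly and $2\ell$-periodically. We set
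\[
\varphi_\gamma(\alpha):=\prod_{i=1}^dmB_\nu(\alpha_i-m\gamma_i),\qquad \widetilde P\widetilde y:=\sum_{\gamma\in\Z^d}\widetilde y(\gamma)\varphi_\gamma,\qquad\widetilde R:=\widetilde P^{\mathsf T},\qquad\widetilde A:=\widetilde RA\widetilde P.
\]
The $\varphi_\gamma$ sum to one and have supports of width at most $\nu m$. They are multilinear for $\nu=2$, quadratic for $\nu=3$ and cubic for $\nu=4$.

\section{Theoretical results}\label{sec:theo}

\subsection{Preliminaries}

Absolute values and inequalities of matrices are entry-wise, $\rho$ is the spectral radius, and $\|\cdot\|$ is the maximum norm. The letter $c$ denotes positive constants which may change from line to line. For a finite indexed family $\cE$ of matrices, define
\[
G_j:=\sum_{E_1,\dots,E_j\in\cE}|E_1\cdots E_j|,\qquad\mu(\cE):=\lim_{j\to\infty}\|G_j\|^{1/j}=\inf_{j\ge1}\rho(G_j)^{1/j},
\]
with $G_0=I$. The existence of the limit and the last equality follow from $G_{j+l}\le G_jG_l$. The number $\mu(\cE)$ is, up to normalization, the $1$-radius studied in \cite{Jia,Prot}.

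We shall also need a standard Fourier estimate. A function $g$ on the torus $[-\pi,\pi]^d$ has \emph{order} $\kappa$ if it is smooth away from $0$ and its derivatives of each order $l\le d+3$ are bounded by $c|\xi|^{\kappa-l}$. Its kernel and its periodic kernel are
\[
K(\gamma):=(2\pi)^{-d}\int g(\xi)e^{\ii\gamma\cdot\xi}\,d\xi,\qquad K^{(\ell)}(\gamma):=(2\ell)^{-d}\sum_{\xi\ne0}g(\xi)e^{\ii\gamma\cdot\xi},
\]
where the sum runs over the nonzero points of $(\pi/\ell)\Z^d$ on the torus.

\begin{lemma}\label{lem:four}
If $g$ has order $\kappa\in\{-1,0,1,2\}$ and $d+\kappa>0$, then $|K(\gamma)|\le c(1+|\gamma|)^{-d-\kappa}$. Moreover, $|K^{(\ell)}(\gamma)-K(\gamma)|\le c\ell^{-d-\kappa}$ for $|\gamma|\le\ell$. The constants depend only on $d$ and on the bounds for $g$.
\end{lemma}
\begin{proof}
Split $g$ smoothly into pieces $g_l$, $l\ge0$, supported where $|\xi|$ is comparable to $2^{-l}$. Integration by parts bounds the kernel $K_l$ of $g_l$ by $c2^{-l(d+\kappa)}(1+2^{-l}|\gamma|)^{-d-3}$. Summing over $l$ gives the first estimate. The pieces with $2^l>c\ell$ vanish at the sample points and contribute $O(\ell^{-d-\kappa})$ to $K$. Each remaining piece has the periodic kernel $\sum_{\gamma'\in\Z^d}K_l(\gamma+2\ell\gamma')$, in which the terms $\gamma'\ne0$ total at most $c2^{l(3-\kappa)}\ell^{-d-3}$. Summing over $2^l\le c\ell$ gives the second estimate.
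\end{proof}

\subsection{Shared/replicated coarse problem}

Let
\[
\cE:=\{TD_qCD_r:1\le q,r\le p\},\qquad\mu:=\mu(\cE).
\]
Then $G_1=\sum_q|TD_qC|$, and \cite[Theorem 1]{GM} states, for $\theta=1$, that $\rho(G_1)<1$ implies convergence. This condition is not necessary. Already for $p=1$ it reads $\rho(|TC|)<1$, whereas $\mu=\rho(TC)$. The following proof adapts the product sets of \cite{Bert} and the Minkowski sums of \cite{Prot} to two layers of delays.

\begin{theorem}\label{th:exact}
With Boolean weights, the method \eqref{eq:rep}--\eqref{eq:loc} is convergent if and only if $\mu<1$, that is, if and only if $\rho(G_j)<1$ for some $j\ge1$. In that case every schedule satisfies
\begin{equation}\label{eq:bound}
|e^k|\le\sum_{l\ge j}G_l|e^0|\qquad(k\ge k_j),
\end{equation}
and $\mu$ is the largest value of $\limsup_j\,(\sup_{k\ge k_j}\|e^k\|)^{1/j}$ over all initial guesses and schedules.
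\end{theorem}
\begin{proof}
Inserting \eqref{eq:rep} into \eqref{eq:loc}, each update takes the form
\begin{equation}\label{eq:update}
D_se^{k+1}=D_s\sum_{E\in\cE}Ee^{k(s,E)},\qquad k(s,E)\le k.
\end{equation}
Every $E$ ends with some $D_r$. We can therefore substitute \eqref{eq:update} into itself until only blocks of $e^0$ remain. This writes $D_se^k$ as a sum of terms $D_sE_1\cdots E_le^0$ over finitely many distinct words $(E_1,\dots,E_l)$. If $k\ge k_j$, all these words have length at least $j$. Hence \eqref{eq:bound} holds, and $\mu<1$ implies convergence with a factor at most $\mu$.

For the converse, associate with a set $\cK\subset\R^n$ the Minkowski sums
\begin{equation}\label{eq:Phi}
\Phi(\cK):=\sum_s\sum_{E\in\cE}D_sE\cK,\qquad\text{so that}\qquad\Phi^j(\cK)=\sum_s\sum_{E_1,\dots,E_j}D_sE_1\cdots E_j\cK .
\end{equation}
If $\cK$ consists of past iterates, then any vector $\sum_{s,q,r}D_sTD_qCD_ru_{s,q,r}$ of $\Phi(\cK)$ can be made an iterate. To do so, take $p$ steps with $S_k=\emptyset$. In the $s$-th of them, let each process $q$ read block $r$ from $u_{s,q,r}$ in \eqref{eq:rep}. Then update all blocks, with process $s$ reading the vector $z$ of that $s$-th step.

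Assume that the method is convergent. The synchronous schedule shows that $I-TC$ is nonsingular. Let $u$ be a coordinate vector, choose $e^0=(I-TC)^{-1}u$, and make one synchronous step, so that $e^0-e^1=u$. Put $\cK=\{e^0,e^1\}$. In stage $j=1,2,\dots$, produce every vector of the finite set $\Phi^j(\cK)$ from those of stage $j-1$. This is a schedule, and by induction the iterates produced in stage $j$ have indices at least $k_j$. By \eqref{eq:Phi}, the largest and smallest values of coordinate $\alpha$ on $\Phi^j(\cK)$ differ by $(G_ju)_\alpha$. Thus
\[
\sup_{k\ge k_j}\|e^k\|\ge\tfrac12\|G_ju\|.
\]
It follows that $G_ju\to0$ for every coordinate vector $u$, whence $\mu<1$. For at least one of these vectors, $\limsup_j\|G_ju\|^{1/j}=\mu$, which proves the last assertion.
\end{proof}

\begin{remark}
The model of \cite{GM} also allows fractional weights, but $\rho(G_1)<1$ is then not sufficient. Take $n=p=3$, $b=0$, $A=R^{(s)}=M^{(s)}=I$, $W^{(s)}=I/3$, and a coarse space spanned by the first unknown. Then $T=0$. The three local copies of the second unknown are updated by $x^{(s)}\leftarrow x^{(s)}-\frac13\sum_rx^{(r)}$. If they start at $1$ and are exchanged every third step, each takes the values $0,-2/3,-10/9$. Every cycle thus multiplies them by $-10/9$.
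\end{remark}

The schedule built above reads old data out of order. The next lemma detects failure under much simpler schedules, by the phase argument of Hale and Silkowski for delay equations (see \cite[Chapter 9]{HV}). For $\sigma\in\mathbb C^{p\times p}$ and a matrix $X$, put $X_\sigma:=\sum_{s,r}\sigma_{s,r}D_sXD_r$. By \emph{constant delays} we mean that all processes update at every step and that $\delta_{s,r}(k)=\max(k-\tau_{s,r},0)$ for fixed integers $\tau_{s,r}\ge0$.

\begin{lemma}\label{lem:const}
Let $|\sigma_{s,r}|\le1$ for all $s,r$. Then $\mu\ge\rho(T_\sigma C_\sigma)$. If $\rho(T_\sigma C_\sigma)>1$, there are constant delays and an initial guess for which the errors in \eqref{eq:rep}--\eqref{eq:loc} do not tend to zero.
\end{lemma}
\begin{proof}
The first claim follows from $|(T_\sigma C_\sigma)^j|\le G_j$.

For the second, recall that $\rho(X)=\limsup_j|\operatorname{tr}X^j|^{1/j}$ and that $|\operatorname{tr}X^j|\le n\rho(X)^j$. The traces of $(T_\sigma C_\sigma)^j$ are polynomials in $\sigma$, so the maximum modulus principle lets us assume that all $|\sigma_{s,r}|=1$. By continuity we may further assume $\sigma_{s,r}=\zeta_0^{-l_{s,r}}$, with a root of unity $\zeta_0$ and integers $l_{s,r}\ge0$. Let $E(\zeta)$ denote $T_\sigma C_\sigma$ for $\sigma_{s,r}=\zeta^{-l_{s,r}}$.

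The eigenvalues of $E(\zeta)$ are locally holomorphic outside a finite set. Hence one of them, $\lambda(\zeta)$, is holomorphic and of modulus larger than $1$ on a closed disc centered at a point $\zeta_1$ of the unit circle. For a large integer $\tau$, choose an integer $l$ with $e^{2\pi\ii l/(2\tau+1)}=\zeta_1+O(1/\tau)$. The map
\[
\zeta\longmapsto\exp\frac{\log\lambda(\zeta)+2\pi\ii l}{2\tau+1}
\]
sends the disc into itself. A fixed point $\zeta_*$ satisfies $\zeta_*^{2\tau+1}=\lambda(\zeta_*)$, so $|\zeta_*|>1$.

Use the delays $\tau_{s,r}=\tau+l_{s,r}$. Setting $e^k=e^0$ for $k<0$, the iteration is a linear recurrence with constant coefficients. The series $Y(\zeta):=\sum_{k\ge0}(e^k-e^0)\zeta^{-k}$ therefore satisfies
\[
\bigl(\zeta I-\zeta^{-2\tau}E(\zeta)\bigr)Y(\zeta)=\frac{\zeta}{\zeta-1}(TC-I)e^0 .
\]
Suppose that $e^k\to0$ for all $e^0$. Then this identity holds at $\zeta_*$. Also, $TC-I$ is nonsingular, since a fixed vector of $TC$ gives a constant sequence. The singular matrix on the left would thus be surjective, a contradiction.
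\end{proof}

\subsection{Scaling with higher-order coarse spaces}

In this subsection we consider the model problem with $\nu\ge3$ and $2m\le w$. Constants depend only on $d$ and $\nu$. Put
\[
\kappa:=\min(\nu-2,2),\qquad\varepsilon:=\begin{cases}(m/w)\log(w/m),&\nu=3,\\ m/w,&\nu\ge4.\end{cases}
\]
The vector seen by a coarse solver is assembled from different times, so it may jump across every cut. Inside each box, however, it is harmonic. We show that the correction leaves little error away from the cuts, and that the next local solve gives little weight to what remains near them. The first step is a discrete analogue of the localized estimates of Schatz \cite{Schatz}, obtained by the Fourier method of Strang and Fix \cite{SF}.

\begin{lemma}\label{lem:kernel}
There is a kernel on $\Z^d\times\Z^d$ such that $(\Pi u)(\alpha)=\sum_{\beta\in\Z^d}\Pi(\alpha,\beta)u(\beta)$ for every extended vector $u$, and
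\[
\sum_\beta\Pi(\alpha,\beta)=1,\qquad|\Pi(\alpha,\beta)|\le c\,m^{-d}\bigl(1+|\alpha-\beta|/m\bigr)^{-d-\kappa}.
\]
\end{lemma}
\begin{proof}
We first derive a formula valid for all $\nu\ge2$. Define the local averages
\[
(V_iu)(\gamma):=\sum_{\alpha\in\Z^d}u(\alpha)B_{\nu-2}(\alpha_i-m\gamma_i)\prod_{i'\ne i}B_\nu(\alpha_{i'}-m\gamma_{i'}).
\]
Let $\Lambda_i$ be the negative second difference in direction $i$ on the coarse lattice, with symbol $\lambda_i(\xi)=2-2\cos\xi_i$. By \eqref{eq:B}, $(2-2\cos\xi)\widehat B_\nu(\xi)=m^{-2}(2-2\cos m\xi)\widehat B_{\nu-2}(\xi)$. Unfolding the reflections, we obtain
\[
(\widetilde RAu)(\gamma)=\sum_{\alpha\in\Z^d}\varphi_\gamma(\alpha)(Au)(\alpha)=m^{d-2}\sum_i(\Lambda_iV_iu)(\gamma).
\]
Consequently $m^{2-d}\widetilde A$ acts by convolution with the symbol
\[
a(\xi)=\sum_i\lambda_i(\xi)h_{2\nu-2}(\xi_i)\prod_{i'\ne i}h_{2\nu}(\xi_{i'}),
\]
where
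\[
h_l(y):=\sum_{\gamma\in\Z}mB_l(m\gamma)e^{-\ii\gamma y}=\sum_{j=0}^{m-1}\widehat B_l\Bigl(\frac{y+2\pi j}m\Bigr).
\]
Let $l\ge2$ be even. The first sum shows that $h_l$ is an even trigonometric polynomial of degree at most $l/2$, with nonnegative coefficients summing to one. In the second sum all terms are nonnegative, and the term $j=0$ is at least $(2/\pi)^l$ for $|y|\le\pi$. Thus $a(\xi)\ge|\xi|^2/c$, the function $1/a$ has order $-2$, and $a-\sum_i\lambda_i$ vanishes to fourth order at $0$, all uniformly in $m$. Odd periodic sequences have mean zero. Hence $\widetilde A$ is nonsingular, and $\Pi u=\widetilde P\widetilde y$, where the discrete Fourier transform of $\widetilde y$ is
\begin{equation}\label{eq:symbol}
\sum_i\frac{\lambda_i(\xi)}{a(\xi)}\,\widehat{V_iu}(\xi)\quad\text{at }\xi\ne0,\qquad 0\quad\text{at }\xi=0 .
\end{equation}

Now let $\nu\ge3$. By \eqref{eq:B}, $\widehat B_{\nu-2}-\widehat B_\nu$ vanishes to order at least $\kappa$ at every multiple of $2\pi/m$. It therefore equals $(1-e^{-\ii m\xi})^\kappa\widehat F(\xi)$ for a finitely supported $F$. This $F$ is obtained from $B_{\nu-2}-B_\nu$ by $\kappa$ summations with step $m$. It is thus supported in $[-\nu m,\nu m]$ and bounded by $c/m$.

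Define $V$ and $F_i$ like $V_i$, with $B_{\nu-2}$ replaced by $B_\nu$ and by $F$, respectively. Then $\widehat{V_iu}=\widehat{Vu}+(1-e^{\ii\xi_i})^\kappa\widehat{F_iu}$. The functions
\[
g_0:=\frac{\sum_i\lambda_i-a}{a},\qquad g_i:=\frac{\lambda_i\,(1-e^{\ii\xi_i})^\kappa}{a}\quad(1\le i\le d)
\]
have order $\kappa$ and tend to zero at the origin. By Lemma \ref{lem:four}, their kernels $Q_0,\dots,Q_d$ are bounded by $c(1+|\gamma|)^{-d-\kappa}$. These kernels are therefore summable, with sum zero. Since $Vu$ has mean zero, \eqref{eq:symbol} gives
\[
\Pi u=\widetilde P\Bigl(Vu+Q_0*Vu+\sum_{i=1}^dQ_i*F_iu\Bigr).
\]
The right-hand side is defined for every bounded $u$ on $\Z^d$, and it maps $1$ to $1$. The weights of $V$ and $F_i$ are bounded by $cm^{-d}$ and have range at most $\nu m$. The kernel bound follows.
\end{proof}

Let $U_sz$ be the vector which is discrete harmonic in $\Omega^{(s)}$ and equal to $z$ on the rest of $\Omega$. Then $D_sTz=D_sU_sz$. Moreover,
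\begin{equation}\label{eq:walk}
(U_sz)(\alpha)=\mathbb E\,z(X),
\end{equation}
where $X$ is the exit point from $\Omega^{(s)}$ of the simple random walk started at $\alpha$, and $z=0$ on the physical boundary.

\begin{lemma}\label{lem:exit}
If $\alpha\in\Omega$ is within distance $w/2$ of $\omega^{(s)}$, then
\[
\mathbb E\bigl[(1+t(X)/m)^{-\kappa}\,\mathbf 1_{X\in\Omega}\bigr]\le c\varepsilon .
\]
\end{lemma}
\begin{proof}
We claim that $\mathbb P(X\in\Omega,\ t(X)\le y)\le cy/w$ for all $y>0$. Only $1/2\le y\le w/2$ needs proof. Write $\omega^{(s)}=I_1\times\dots\times I_d$. If $X\in\Omega$, one coordinate of $X$ is at distance $w+1$ from its interval. All intervals have at least $2w$ points. Hence $t(X)\le y$ forces another coordinate $i$ to lie within $y$ of a cut bounding $I_i$, which leaves at most $cy$ values for it.

Run the walk on $\Z^d$ in continuous time, so that its coordinates are independent. Let $\tau_i$ be the first time at which a coordinate other than $i$ is at distance $w+1$ from its interval. On the event just described, the exit time is $\tau_i$. Kolmogorov's inequality gives $\mathbb P(\tau_i\le\tau)\le c\tau/w^2$, whence $\mathbb E\,\tau_i^{-1/2}\le c/w$. At a fixed time $\tau$, coordinate $i$ takes any given value with probability at most $c\tau^{-1/2}$. This coordinate is independent of $\tau_i$, so at time $\tau_i$ the probability is at most $c/w$. This proves the claim.

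The expectation in the lemma is therefore at most $\int_0^1\min\bigl(1,c(m/w)y^{-1/\kappa}\bigr)\,dy\le c\varepsilon$.
\end{proof}

\begin{theorem}\label{th:scal}
For the model problem with $\nu\ge3$ and $2m\le w$, there is a constant $c=c(d,\nu)$ such that
\[
\mu\le\eta:=|1-\theta|+c\,\theta\varepsilon .
\]
If $\eta<1$, the method \eqref{eq:rep}--\eqref{eq:loc} is convergent, and every schedule satisfies
\[
\|e^k\|\le\frac{c\,\eta^{j-1}}{1-\eta}\,\|e^0\|\qquad(j\ge1,\ k\ge k_j).
\]
In particular, the undamped factor is at most $c\varepsilon$, whatever $p$ and $L$.
\end{theorem}
\begin{proof}
Let $\cB$ be the unit ball of the maximum norm. Let $\cP$ be the set of $u\in\cB$ whose extensions satisfy $|u(\alpha)-u(\beta)|\le c_0/w$ for all lattice neighbors $\alpha,\beta$ in a same box. These constraints do not couple different blocks, so $\sum_sD_s\cP=\cP$.

We use the difference estimate \cite[Section 6.3]{LawLim}: if a discrete harmonic function is bounded by $1$ on a lattice ball of radius $y\ge1$, its first differences at the center are at most $c/y$. Odd reflection preserves harmonicity. We can therefore fix $c_0=c_0(d)$ so that, for any vectors $z_1,\dots,z_p$,
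\begin{equation}\label{eq:grad}
|U_sz_s|\le1\text{ within distance }w/2\text{ of }\omega^{(s)}\text{ for all }s\quad\Longrightarrow\quad\sum_sD_sTz_s\in\cP .
\end{equation}

For $\cK=\cB$ or $\cK=\cP$, the elements of $\Phi(\cK)$ have the form
\[
\sum_sD_sTz_s,\qquad z_s=\sum_qD_qCu_{s,q},\qquad u_{s,q}\in\cK .
\]
Lemma \ref{lem:kernel} gives $\|C\|\le1+c\theta$. By \eqref{eq:walk} and \eqref{eq:grad}, $\Phi(\cB)\subseteq(1+c\theta)\cP$.

Now let $u\in\cP$. The difference $|u(\alpha)-u(\beta)|$ is at most $c\min(1,|\alpha-\beta|/w)$ when $|\alpha-\beta|<t(\alpha)$, and at most $2$ otherwise. Summing the kernel bound over these two ranges yields
\[
|(u-\Pi u)(\alpha)|\le\sum_\beta|\Pi(\alpha,\beta)|\,|u(\alpha)-u(\beta)|\le c\varepsilon+c\bigl(1+t(\alpha)/m\bigr)^{-\kappa}.
\]
This bound is pointwise, so it survives the mixing of blocks. Since $C=(1-\theta)I+\theta(I-\Pi)$, we obtain, for $\cK=\cP$,
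\[
|z_s(\alpha)|\le|1-\theta|+c\theta\varepsilon+c\theta\bigl(1+t(\alpha)/m\bigr)^{-\kappa}.
\]
By \eqref{eq:walk} and Lemma \ref{lem:exit}, $|U_sz_s|\le\eta$ within distance $w/2$ of $\omega^{(s)}$. Hence $\Phi(\cP)\subseteq\eta\cP$ by \eqref{eq:grad}.

By \eqref{eq:Phi}, $\|G_j\|$ is the largest norm of a vector of $\Phi^j(\cB)$. Therefore $\|G_j\|\le(1+c\theta)\eta^{j-1}$. Since $\eta<1$ implies $\theta<2$, Theorem \ref{th:exact} completes the proof.
\end{proof}

\begin{remark}
Take cubic splines, $\theta=1$, and an overlap equal to a fixed fraction of the subdomain width. A fixed, small enough ratio $m/w$ then gives $\eta\le1/2$. The number of coarse unknowns per subdomain and the number of nonzero entries per row of $\widetilde A$ stay bounded as $p$ grows and as the fine mesh is refined.
\end{remark}

\subsection{Loss of convergence with low-order coarse spaces}

We now take $p=p_0^d$ cubes $\omega^{(r)}=(Hr+\{1,\dots,H\}^d)\cap\Omega$, with $r\in\{0,\dots,p_0-1\}^d$ and $H>2w$, and two Galerkin coarse spaces.
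\begin{itemize}
\item The \emph{multilinear} space has $\nu=2$ and a step $m\ge2$ dividing $H$, with $L=p_0H$.
\item The \emph{aggregation} space is spanned by the indicators of the $\omega^{(r)}$, with $L=p_0H+1$. It is the type of space used in the experiments of \cite{GM}.
\end{itemize}
In this subsection, constants may depend on $d,H,w,m,\theta$, but not on $p$.

\begin{theorem}\label{th:low}
Fix $d\ge2$, $H$, $w$, $m$ and $\theta>0$. For all sufficiently large $p$,
\[
c^{-1}\log p\le\mu\le c\log p\quad\text{(multilinear)},\qquad c^{-1}p^{1/d}\le\mu\le c\,p^{1/d}\quad\text{(aggregation)}.
\]
In both cases, \eqref{eq:rep}--\eqref{eq:loc} then fails to converge for some constant delays and some initial guess.
\end{theorem}
\begin{proof}
By \eqref{eq:walk}, $\|T\|\le1$, so $\mu\le\|G_1\|\le1+\theta\|\Pi\|$. This will give the upper bounds. By Lemma \ref{lem:const}, the other claims follow if we find $\sigma$, with entries in $[-1,1]$, such that $C_\sigma T_\sigma$ has an eigenvalue of the stated size.

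\emph{Step 1: the choice of $\sigma$.} Let $J\le p_0/4$. Let $\cJ$ and $\cJ'$ be the sets of indices within distance $J$ and $J-1$ of a central index. For $q\in\cJ$, put $\cJ_q:=\{r\in\cJ':|q-r|\ge2\}$. Apart from one point, $q-\cJ_q$ contains a mirror image of $\{1,\dots,J-1\}^d$. Set
\[
\sigma_{s,r}:=r_1-s_1\qquad(s\in\cJ',\ |r-s|\le1).
\]
The entries $\sigma_{q,r}$ with $q\in\cJ$ and $r\in\cJ_q$ will be chosen later, and all others are zero. The entries left free do not affect $T_\sigma$, because $T$ only couples adjacent cubes. The diagonal of $\sigma$ is zero, so $C_\sigma=-\theta\Pi_\sigma$.

Let $z_0$ be the indicator of $\bigcup_{q\in\cJ}\omega^{(q)}$. Then $T_\sigma z_0=\sum_{r\in\cJ'}v_r$, where $v_r$ is supported in $\omega^{(r)}$ and equals $v(\cdot-Hr)$ there. Here $v$ is harmonic in $\{1-w,\dots,H+w\}^d$, with boundary values $1$ for $\alpha_1>H$, $-1$ for $\alpha_1<1$, and $0$ otherwise.

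The function $v$ is odd under $\alpha_1\mapsto H+1-\alpha_1$. It is also strictly increasing in $\alpha_1$, since its forward difference is harmonic with nonnegative boundary values that are not all zero. Let $f(l)$ be the sum of $v$ over the layer $\alpha_1=l$ of $\{1,\dots,H\}^d$. Then $f$ is strictly increasing, and $f(H+1-l)=-f(l)$.

\emph{Step 2: aggregation.} Here $H^{1-d}\widetilde A$ is the Dirichlet Laplacian on the grid of subdomains. Let $\mathcal G$ be its inverse, extended by zero, and let $\mathbf e_i$ be the lattice unit vectors. The differences $\mathcal G(q,r)-\mathcal G(q,r+\mathbf e_i)$ are signed sums, over $2^d$ mirror images, of a periodic kernel of order $-1$, with $\ell=p_0+1$. The vector $\widetilde RAu$ is the discrete divergence of face fluxes bounded by $c\|u\|$. Summation by parts and Lemma \ref{lem:four} give $\|\Pi\|\le c\sum_{|\gamma|\le\ell}(1+|\gamma|)^{1-d}\le cp_0$.

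By the symmetry of $v$, the vector $\widetilde RAv_r$ equals $f(H)>0$ at $r-\mathbf e_1$, equals $-f(H)$ at $r+\mathbf e_1$, and vanishes elsewhere. For $q\in\cJ$, the vector $\Pi v_r$ is therefore constant on $\omega^{(q)}$, with value
\[
\pi_{q,r}=H^{1-d}f(H)\bigl(\mathcal G(q,r-\mathbf e_1)-\mathcal G(q,r+\mathbf e_1)\bigr)=H^{1-d}f(H)K(q-r)+O(p_0^{1-d}).
\]
We used Lemma \ref{lem:four} and the fact that the other mirror images are at distance at least $p_0/c$. The kernel $K$ is the centered difference of the fundamental solution of the lattice Laplacian. It satisfies
\[
K(\gamma)=c_d\,\gamma_1|\gamma|_2^{-d}+O(|\gamma|^{-d}),\qquad c_d\ne0,
\]
where $|\cdot|_2$ is the Euclidean norm \cite[Sections 4.3 and 4.4]{LawLim}. Thus, for large $J$,
\[
Y_q:=\sum_{r\in\cJ_q}|\pi_{q,r}|\ge J/c-cJ^dp_0^{1-d}.
\]
Since $d\ge2$, taking $J$ to be a small enough fixed fraction of $p_0$ gives $Y_q\ge p_0/c$.

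Choose $\sigma_{q,r}=-t_q\operatorname{sign}\pi_{q,r}$ for $r\in\cJ_q$. Then $C_\sigma T_\sigma z_0$ vanishes on the cubes outside $\cJ$. On $\omega^{(q)}$, $q\in\cJ$, it is the constant $\theta t_qY_q+O(1)$, where the last term comes from adjacent cubes and does not depend on $t_q$. For large $p$, we can choose $t_q\in[0,1]$ so that all these constants equal $\lambda:=\frac\theta2\min_qY_q$. Then $z_0$ is an eigenvector, with eigenvalue $\lambda\ge p_0/c$.

\emph{Step 3: the multilinear projection.} Let $K_i$ be the kernel of the symbol $\lambda_i/a$ in \eqref{eq:symbol}, which has order $0$. It is even in each coordinate. By Lemma \ref{lem:four}, $K_i$ is $O((1+|\gamma|)^{-d})$, its first differences are $O((1+|\gamma|)^{-d-1})$, and $\|\Pi\|\le c\log p$.

Take $J=\lfloor p_0/4\rfloor$ and put $\overline K_i(r):=K_i(Hr/m)$. Let $q,r\in\cJ$, let $u$ be supported in $\omega^{(r)}$, and let $\alpha\in\omega^{(q)}$. Formula \eqref{eq:symbol} gives
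\begin{equation}\label{eq:far}
(\Pi u)(\alpha)=\sum_i\overline K_i(q-r)\Gamma_i(u)+O\bigl((1+|q-r|)^{-d-1}+p_0^{-d}\bigr)\|u\|,
\end{equation}
where
\[
\Gamma_i(u):=m^{1-d}\sum_{\beta\in\omega^{(r)},\ m\mid\beta_i}u(\beta).
\]
Indeed, the mirror images of $u$ and the replacement of $K_i^{(\ell)}$ by $K_i$ contribute $O(p_0^{-d})\|u\|$. In the remaining terms, the argument of $K_i$ is $H(q-r)/m+O(1)$, the values of $V_iu$ sum to $\Gamma_i(u)$, and the $\varphi_\gamma(\alpha)$ sum to one.

By symmetry, $\Gamma_i(v_r)=0$ for $i\ne1$. Pairing the layers $lm$ and $H+m-lm$, and using $m\ge2$, we find
\begin{equation}\label{eq:Gamma}
\Gamma_1(v_r)=\frac{m^{1-d}}2\sum_{l=1}^{H/m}\bigl(f(lm)-f(lm-m+1)\bigr)>0 .
\end{equation}

Next we show that, for large $p$ and all $q\in\cJ$,
\begin{equation}\label{eq:log}
\sum_{r\in\cJ_q}|\overline K_1(q-r)|\ge c^{-1}\log p,\qquad\sum_{r\in\cJ_q}|\overline K_i(q-r)|\le c\log p .
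\end{equation}
The upper bound follows from the decay of $K_i$. For the lower bound, note that $\lambda_1/a=\xi_1^2/|\xi|_2^2+O(|\xi|^2)$. The leading term is not constant, because $d\ge2$. Choose a real $\psi\in C_c^\infty(\R^d\setminus\{0\})$ with $\int\psi=0$ and $\int\psi\,\xi_1^2/|\xi|_2^2=1$. For all large $l$, Parseval's identity gives
\[
\frac12\le\int\frac{\lambda_1}{a}(\xi)\,2^{ld}\psi(2^l\xi)\,d\xi=\sum_\gamma K_1(\gamma)\widehat\psi(2^{-l}\gamma),\qquad|\widehat\psi(y)|\le c\min(|y|,|y|^{-1}).
\]
Summing over those $l$ with $2^l\le J$, we get
\[
c^{-1}\log J-c\le\sum_{\gamma\ne0}|K_1(\gamma)|\min(1,J/|\gamma|)\le\sum_{|\gamma|<J}|K_1(\gamma)|+c .
\]
The differences of $K_1$ are summable, so a lower bound of the same form holds for $\overline K_1$. The coordinate hyperplanes contribute $O(1)$, and the open orthants contribute equally. Together with the description of $q-\cJ_q$ in Step 1, this proves \eqref{eq:log}.

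\emph{Step 4: an eigenvector in the multilinear case.} Consider the compact convex set $\cK:=\{z:|z-z_0|\le\epsilon z_0\}$, with $0<\epsilon<1$. For $z\in\cK$, the vector $u=T_\sigma z$ vanishes on the cubes outside $\cJ'$, and $\|D_ru-v_r\|\le\epsilon$ for $r\in\cJ'$. By \eqref{eq:Gamma} and \eqref{eq:log}, there are $\epsilon$ and $c_1>0$, independent of $p$, such that
\[
Y_q(z):=\sum_{r\in\cJ_q}\operatorname{sign}\overline K_1(q-r)\sum_i\overline K_i(q-r)\Gamma_i(D_ru)\ge c_1\log p\qquad(q\in\cJ,\ z\in\cK).
\]
Put $\lambda:=\theta c_1\log p$ and, for $r\in\cJ_q$,
\[
\sigma_{q,r}(z):=-\frac{c_1\log p}{Y_q(z)}\operatorname{sign}\overline K_1(q-r)\in[-1,1].
\]
The remainders in \eqref{eq:far} and the adjacent cubes contribute $O(1)$ in total. Hence $|C_{\sigma(z)}T_\sigma z-\lambda z_0|\le cz_0$. For large $p$, the continuous map $z\mapsto\lambda^{-1}C_{\sigma(z)}T_\sigma z$ thus sends $\cK$ into itself. Brouwer's theorem gives a fixed point $z_*\ne0$. For $\sigma=\sigma(z_*)$, the number $\lambda$ is an eigenvalue of $C_\sigma T_\sigma$.
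\end{proof}

\begin{remark}
The model matrix is an $\mathsf M$-matrix, so \cite[Theorem 2]{GM} does not extend to these two coarse spaces. The damping allowed by \cite[Theorem 3]{GM} must also tend to zero for them as $p$ grows. These are worst-case statements, which do not contradict the convergence observed in \cite{GM} on actual schedules.
\end{remark}

\subsection{Centralized/distributed coarse problem}

In \eqref{eq:cen}, the corrected iterate and the coarse right-hand side may come from unrelated times. The two terms of $C$ must then be kept apart, which leads to the families
\[
\cE_0:=\{TD_q:1\le q\le p\},\qquad\cE_{\mathrm c}:=\cE_0\sqcup\{-\theta TD_q\Pi D_r:1\le q,r\le p\}.
\]
By Theorem \ref{th:exact} with $\theta=0$, the one-level factor is $\mu(\cE_0)$.

\begin{theorem}\label{th:cen}
With Boolean weights, Theorem \ref{th:exact} holds for the centralized method \eqref{eq:loc}--\eqref{eq:cen}, with $\cE_{\mathrm c}$ in place of $\cE$. Moreover,
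\[
\mu(\cE_{\mathrm c})\ge\max\bigl\{\mu(\cE_0),\ \rho\bigl(T(I+\theta\Pi)\bigr)\bigr\}.
\]
Thus, whatever the coarse space and the damping, the method can be convergent only if its one-level counterpart is, and its worst-case factor is never smaller.
\end{theorem}
\begin{proof}
The updates have the form \eqref{eq:update} with the family $\cE_{\mathrm c}$. Its members end with some $D_r$, and they sum to $TC$. Any choice of past iterates in \eqref{eq:update} can again be realized. Use one idle step for each pair $(s,q)$ to form a vector $y$, one idle step for each $s$ to form a vector $z$, and then update all blocks. The proof of Theorem \ref{th:exact} uses nothing else.

The first lower bound follows from $\cE_0\subseteq\cE_{\mathrm c}$. The second follows by expanding $(T(I+\theta\Pi))^j$, whose absolute value is at most the matrix $G_j$ of $\cE_{\mathrm c}$.
\end{proof}

\begin{remark}
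It is suggested in \cite{GM} that, in practice, undamped convergence should carry over from the replicated to the centralized scheme. It does not do so for all schedules. Take $p=2$, $A=\left(\begin{smallmatrix}1&-3/4\\-3/4&1\end{smallmatrix}\right)$, $M=\widetilde P=\widetilde R=I$, $\widetilde A=A$ and $\theta=1$. The assumptions of \cite[Theorem 2]{GM} hold and $\mu(\cE)=0$, whereas $\mu(\cE_{\mathrm c})\ge3/2$.
\end{remark}

\section{Implementation aspects}\label{sec:impl}

The obstruction in Theorem \ref{th:cen} can be removed without replicating the coarse solve. With the non-blocking synchronization of \cite{GM}, each process already stores its block of the snapshot $\bar x$ from which a coarse solution $\widetilde y=\widetilde A^{-1}\widetilde R(b-A\bar x)$ is computed. On receiving $\widetilde y$, let process $s$ correct that stored block,
\[
D_s\chi:=D_s(\bar x+\theta\widetilde P\widetilde y),
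\]
and let the local solves read only such corrected blocks.

The error of this block is $D_sC(\bar x-A^{-1}b)$, as in \eqref{eq:rep}. The delays in \eqref{eq:rep} and \eqref{eq:loc} may now differ, but every update still has the form \eqref{eq:update} with the family $\cE$. This is all that \eqref{eq:bound} requires. Provided that snapshots keep being renewed, the sufficient part of Theorem \ref{th:exact} and the estimates of Theorem \ref{th:scal} hold for this centralized variant. The rate is not claimed for variants which chain uncorrected local solves between two corrections.

\section{Conclusion}\label{sec:concl}

For Boolean weights, convergence and worst-case speed of asynchronous multiplicative correction are both determined by a $1$-radius. For the Poisson model problem in dimension at least two, the behavior of the replicated scheme depends on the degree of the coarse space. Its worst-case factor grows like $p^{1/d}$ for subdomain-wise constants and like $\log p$ for multilinear functions, while splines of degree two or more can make it uniformly small.

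The positive result needs a coarse mesh step which is small compared with the overlap, and its constant has not been evaluated. Small coarse spaces for an overlap of a few mesh steps, variable coefficients and unstructured meshes are not covered.

\end{document}
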